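# Semi-supervised Regression Analysis without the Compatibility Condition: Statistical Query Lower Bounds below Square-root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Wu and Tan (2024) obtain $\sqrt N$-consistent estimators of regression coefficients in semi-supervised learning (SSL) and covariate shift transfer learning (CSTL) when a sparse logistic propensity score (PS) model is correct and the outcome regression (OR) model may be wrong. We study what is lost when their compatibility condition on the PS basis is removed. Assume bounded variables, overlap, polynomially bounded PS coefficients, and a sufficiently large polynomial number of basis functions. Exhaustive search then remains $\sqrt N$-consistent at every sparsity $N^a$ with $a<1/2$. For statistical query (SQ) procedures with polynomially many queries, we prove that uniform $\sqrt N$-consistency is impossible once $a>(\ln2)/4\approx0.173$, and that even uniform consistency is impossible once $a>(\ln 2)/2\approx0.347$. In the latter range, if the PS coefficients have $L_1$-norm at most $N^b$ with $0<b<1/2$, the optimal SQ rate is $N^{b-1/2}$ up to an arbitrarily small power of $N$. This rate is attainable without any sparsity. The construction also gives an SQ lower bound of $k^{2.88}$ samples for improper $k$-sparse Gaussian linear regression, beyond the earlier quadratic bounds.

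## 1 Introduction

In SSL and CSTL, covariates are recorded for all $N$ units and outcomes for only some of them. When labeling depends on the covariates, regression analysis requires an adjustment, usually through a PS model and an OR model. A large collection of basis functions makes these models more credible, but it also tends to make the basis nearly collinear.

Tian, Wu and Tan (2024), henceforth TWT, extend the calibrated estimation method of Tan (2020) to regression on a sub-vector of the covariates. Their augmented inverse probability weighted (AIPW) estimator is asymptotically normal under a correct PS model, even if the OR model is misspecified. Besides regularity conditions, they require sparsity below $\sqrt N$, up to logarithms, and a compatibility condition for each nuisance model. Their simulations use 49 hinge functions of each covariate, with neighboring functions almost proportional. It is therefore natural to ask whether a better estimator could dispense with compatibility.

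The conditions on the OR model can be removed (Wang and Shah, 2024; Liu, Wang and Wang, 2023), provided that the PS coefficients are estimated accurately. We consider the condition on the PS basis. The earlier computational lower bounds for arbitrary sparse predictors concern sample sizes below the square of the sparsity (Buhai, Ding and Tiegel, 2024; Kelner et al., 2024). That range is excluded by TWT's sparsity condition, so those bounds leave open whether consistency is always computationally easy in TWT's setting.

We make two contributions. First, we construct examples in which TWT's conditions hold except that the PS compatibility constant is polynomially small. In these examples, SQ procedures with polynomially many queries cannot estimate the population mean consistently. The OR model is misspecified, but its target coefficient vector consists of an intercept only. Let the PS have sparsity $N^a$, with $(\ln2)/2<a<1/2$, and $L_1$-norm at most $N^b$. For bounded variables, overlap, and a sufficiently large polynomial dimension, we obtain the following worst-case errors.

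| | $0<b<1/2$ | $b>1/2$ |
|---|---|---|
| Exhaustive search | $O_p(N^{-1/2})$ | $O_p(N^{-1/2})$ |
| Best procedure with polynomially many SQs | $N^{b-1/2}$, up to an arbitrarily small power of $N$ | bounded away from zero |

Second, the construction passes the quadratic barrier for sparse regression itself. We find many combinations of $2^r$ basis functions whose pairwise correlations are at most about $e^{-r}$, outside a set of pairs of superpolynomially small probability. For an orthonormal basis, the corresponding bound is only about $2^{-r}$. The gap between $e$ and $2$ produces all our exponents.

The lower bounds are unconditional for SQ procedures and for U-statistics of slowly growing order. They are evidence about general polynomial-time algorithms, but not a proof about all such algorithms.

Section 2 gives the setup, and Section 3 describes the examples and the estimators. Section 4 states the results, which Section 5 compares with earlier work. Section 6 treats sparse linear regression, and Section 7 concludes. All proofs are in the Supplementary Material.

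## 2 Setup and preliminaries

### 2.1 Data and target parameters

We observe $N$ independent copies of $O=(X,R,RY)$, where $R\in\{0,1\}$ indicates that $Y$ is recorded. Let $Z$ be a sub-vector of $X$ of fixed dimension and $\psi$ an inverse link. The SSL target $\beta^*$ and the CSTL target $\beta^{0*}$ are defined by

$$
\mathbb E[\{Y-\psi(\beta^{*\top}Z)\}Z]=0,\qquad \mathbb E[(1-R)\{Y-\psi(\beta^{0*\top}Z)\}Z]=0 .
$$

Write $\pi^*(X)=\mathbb P(R=1\mid X)$, $\phi^*(X)=\mathbb E(Y\mid X)$ and $\operatorname{expit}(u)=1/(1+e^{-u})$. The known PS basis is $F=\{1,f_1(X),\ldots,f_p(X)\}^\top$, with $p\ge2$.

### 2.2 General assumptions

Fix $C_0\ge1$, $0<a<1/2$ and $b>0$, and put $s=N^a$ and $B=N^b$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences.

**Assumption 1.** $Y$ and $R$ are independent given $X$.

**Assumption 2.** $\pi^*(X)=\operatorname{expit}(\gamma^{*\top}F)$, where $\|\gamma^*\|_0\le s$, $\|\gamma^*\|_1\le B$, and $|\gamma^{*\top}F|\le C_0$ almost surely.

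**Assumption 3.** $Y$ and the entries of $F$ and $Z$ are bounded in absolute value by $C_0$. The fixed function $\psi$ has a positive continuous derivative. The eigenvalues of $\mathbb E(ZZ^\top)$ are at least $1/C_0$, and both targets exist with norm at most $C_0$.

Let $\mathcal P(s,B)$ be the resulting class. It imposes no eigenvalue condition on $F$ and no model for $\phi^*$.

When the PS model is correct, the Hessian of TWT's calibration loss is $\Sigma_\gamma=\mathbb E\{(1-R)FF^\top\}$. Their Assumption 3(iii) requires

$$
\nu_0^2\|x_S\|_1^2\le|S|\,x^\top\Sigma_\gamma x\quad\text{whenever }\|x_{S^c}\|_1\le\xi_0\|x_S\|_1 .
$$

Here $S$ is the support of $\gamma^*$ together with the intercept, and $\nu_0>0$ and $\xi_0>1$ are fixed.

To isolate this condition, we prove the lower bounds on a subclass. Let $\mathcal P^\circ(s,B)$ consist of the laws satisfying Assumptions 1–3 with $C_0=1$, $Z=1$, $\psi(u)=u$ and $F=X$, such that

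$$
\mathbb E\{(1-R)(Y-\beta^{0*})F\}=0, \tag{1}
$$

$$
x^\top\Sigma_\gamma x\ge x_0^2/3+\|x_{1:p}\|_2^2/N\quad\text{for all }x. \tag{2}
$$

For $Z=1$, TWT's OR basis is $F$ and its Hessian is also $\Sigma_\gamma$. By (1) and (2), their OR target is unique and equals $\bar\alpha=(\beta^{0*},0,\ldots,0)^\top$. By (2), their OR compatibility condition holds with $\nu_1^2=1/3$. The residual $Y-\bar\alpha^\top F$ is bounded, and our examples have $s\ln p=o(\sqrt N)$, as their sparsity condition requires. The only constant that degenerates is $\nu_0$, together with the constants defined from it.

### 2.3 Models of computation

An *SQ procedure* (Feldman et al., 2017) chooses functions $\varphi(O)\in[0,1]$, adaptively and possibly at random. If $\bar\varphi=\mathbb E\varphi(O)$, the oracle $\mathrm{VSTAT}(N)$ may return any number within

$$
\max\left\{1/N,\ \sqrt{\bar\varphi(1-\bar\varphi)/N}\right\}
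$$

of $\bar\varphi$. We call such an answer *valid*. This models algorithms that use the data through averages with the accuracy of $N$ observations, such as gradient methods for regularized losses. Only the number of queries is restricted.

A *statistic of order $D$* is a sum $\sum_{|A|\le D}k_A(O_i:i\in A)$ with arbitrary square-integrable kernels. This includes all U-statistics of order $D$.

## 3 Method

### 3.1 Specification of the basis functions

Fix $\tau\in(0,1/10)$ and a large integer $w$. For an integer $r$, let $d=wr$ and draw a $d\times r$ matrix $V$ by one of two designs.

* **Design A.** Split $\{1,\ldots,d\}$ uniformly at random into $r$ ordered blocks of size $w$. The columns of $V$ are the block indicators divided by $\sqrt w$.
* **Design B.** Draw a uniform sign matrix, conditioned on all its singular values lying in $[(1-\tau/2)\sqrt d,(1+\tau/2)\sqrt d]$. Divide it by $(1+\tau/2)\sqrt d$.

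In both designs the singular values of $V$ lie in $[1-\tau,1]$. The basis functions are indexed by the set $\Theta$ of all points $V\xi/\sqrt r$, with $\xi\in\{-1,1\}^r$ and $V$ ranging over its possible values. This set lies in the unit ball. Its size $p$ is at most $2^{wr}$ in Design A and at most $(2r+1)^{wr}$ in Design B.

Define the $p\times p$ covariance matrix

$$
\Sigma_0(\theta,\theta')=(\theta^\top\theta')^r+(2/e)^{2r}\,1\{\theta=\theta'\}.
$$

It is positive definite, with diagonal entries at most 2. Let $\omega_V\in\mathbb R^\Theta$ have entry $2^{-r}\xi_1\cdots\xi_r$ at the point $V\xi/\sqrt r$, and zero elsewhere. Put

$$
v_V=\omega_V^\top\Sigma_0\omega_V,\qquad \rho(V,V')=\frac{\omega_V^\top\Sigma_0\omega_{V'}}{\sqrt{v_Vv_{V'}}},\qquad q_V=\frac{\Sigma_0\omega_V}{\sqrt{v_V}} .
$$

Thus $\omega_V$ is an alternating sum over the vertices of a hidden parallelepiped. Any one vertex reveals only a vanishing fraction of the information in $V$.

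### 3.2 Specification of the nuisance functions

Choose $h'\in(0,a/\ln2]$ and $0<\delta<\min(b,1/20)$. Let $r=\lfloor h'\ln N\rfloor$, $L=\ln N$, and

$$
\eta=\min\{1,e^{2(1-2\delta)r}/N\},\qquad t^2=\min\{1,Be^{-(1+\delta)r}\},\qquad \sigma=e^{-r/2}/t. \tag{3}
$$

Since $h'<1$, we have $B\ge e^{\delta r}$ and hence $e^{-r/2}\le\sigma\le1$.

Let $U$ be uniform on $[-1,1]$ and $g(u)=\tanh(tu/2)$. Define

$$
\mu=\mathbb E\{Ug(U)\},\qquad \zeta=\frac{\operatorname{Cov}\{U^2,Ug(U)\}}{1/3+(1-2\eta)\mu^2},\qquad \phi_0(u)=\tfrac13-u^2-\zeta(u-\mu).
$$

Let $J$ be Bernoulli with mean $\eta$. We compare two kinds of laws.

* **The law $Q$.** Take $X=(1,J\Xi/(2L))$, where $\Xi\sim\mathrm N(0,\Sigma_0)$ is conditioned on $\|\Xi\|_\infty\le2L$. Take $R$ uniform on $\{0,1\}$ and $Y$ uniform on $\{-1,1\}$. The variables $J,\Xi,R,Y$ are independent.
* **The law $P_V$.** Take $X=(1,J(\sigma Uq_V+\Xi_V)/(2L))$, where $\Xi_V\sim\mathrm N(0,\Sigma_0-q_Vq_V^\top)$ is conditioned on $\|\Xi_V\|_\infty\le L$. The variables $J,U,\Xi_V$ are independent. Given them, draw $R$ and $Y\in\{-1,1\}$ independently, with
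$$
\pi^*=\operatorname{expit}(tJU),\qquad \phi^*=J\phi_0(U).
$$

The factor $\sigma$ compresses the covariates in the direction that determines labeling. The quadratic term makes the OR model misspecified, and $\zeta$ is chosen so that (1) holds exactly.

### 3.3 Estimation procedures

For the upper bounds we adapt the outcome correction of Wang and Shah (2024). Split the sample into three parts of nearly equal size, with averages $\tilde{\mathbb E}_1,\tilde{\mathbb E}_2,\tilde{\mathbb E}_3$. Let $\pi_\gamma$ be the expit of $\gamma^\top F$ after clipping it to $[-C_0-1,C_0+1]$.

The first part produces a fitted score $\hat\pi=\pi_{\hat\gamma}$ and a finite family of functions $\mathcal H$.

* **Convex version.** Minimize the logistic loss over $\|\gamma\|_1\le B$, to accuracy $1/N$. Let $\mathcal H$ consist of the entries of $(1-\hat\pi)F$.
* **Exhaustive version.** Let $\Gamma$ be the set of $s$-sparse vectors with entries in $N^{-2}\mathbb Z\cap[-B,B]$. Minimize $\tilde{\mathbb E}_1(R-\pi_\gamma)^2$ over $\Gamma$. Let $\mathcal H$ consist of the functions $H=\pi_\gamma/\hat\pi-1$, $\gamma\in\Gamma$, with $\tilde{\mathbb E}_1H^2\le u_N$, where $u_N=s\ln(pN)\ln N/N$.

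Next choose values $\hat\phi_i$ for the units in the third part by the linear program

$$
\min_{|\phi_i|\le C_0/\hat\pi(X_i)}\ \max_{H\in\mathcal H}\ \left\|\tilde{\mathbb E}_3(\phi HZ)-\tilde{\mathbb E}_2(RYHZ/\hat\pi)\right\|_\infty. \tag{4}
$$

Finally, put $\hat m=\tilde{\mathbb E}_3[\{\hat\phi+R(Y-\hat\phi)/\hat\pi\}Z]$ and solve the AIPW equations

$$
\tilde{\mathbb E}_3\{\psi(\hat\beta^\top Z)Z\}=\hat m,\qquad \tilde{\mathbb E}_3\{(1-R)\psi(\hat\beta^{0\top}Z)Z\}=\hat m-\tilde{\mathbb E}_3(RYZ).
$$

An estimator is set to zero if its equation has no solution.

## 4 Theoretical analysis

### 4.1 Properties of the construction

**Proposition 1.** *For each $\delta>0$, there are $\tau,w,c$ such that the following hold for all large $r$.*

*(i) Each $\omega_V$ has $2^r$ nonzero entries, $\|\omega_V\|_1=1$, and $v_V\ge e^{-(1+\delta)r}$.*

*(ii) For independent $V,V'$, the probability that $|\rho(V,V')|>e^{-(1-\delta)r}$ is at most $e^{-cr\ln r}$ in Design A and at most $e^{-r^2}$ in Design B.*

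The proof expresses the main term of $\rho(V,V')$ through the permanent of $V^\top V'$. A contraction whose squared Frobenius norm is a small fraction of $r$ has permanent at most about $e^{-r}$ in absolute value.

From now on $\tau$ and $w$ are chosen as in Proposition 1. Write $\Lambda_V$ for the likelihood ratio of one observation under $P_V$ relative to $Q$, and let $\chi(V,V')=\mathbb E_Q(\Lambda_V\Lambda_{V'})-1$.

**Proposition 2.** *For all large $N$, the following hold.*

*(i) $Q$ and every $P_V$ belong to $\mathcal P^\circ(s,B)$.*

*(ii) Both targets vanish under $Q$. Under every $P_V$, $\beta^*=\eta\zeta\mu\ge\eta t^2/120$ and $\beta^{0*}=2\beta^*$.*

*(iii) $\chi(V,V)\le N$. If $|\rho(V,V')|\le e^{-(1-\delta)r}$, then $|\chi(V,V')|\le Ce^{-2\delta r}/N$.*

### 4.2 Lower bounds

Define

$$
h=\min(a/\ln2,\ 1/2),\qquad \kappa=1-h-\min(b,h).
$$

**Theorem 1.** *Fix $0<a<1/2$, $b>0$ and $\varepsilon>0$, and let $\Delta_N=N^{-\kappa-\varepsilon}$. There are constants $c,C$ and dimensions $p\le N^C$ such that, with $\ell_N=\ln\ln N$, the following hold for all large $N$ and for either target.*

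*(i) For every procedure making at most $N^{c\ell_N}$ queries to $\mathrm{VSTAT}(N)$, there are a law in $\mathcal P^\circ(s,B)$ and valid answers under which its error is at least $\Delta_N$ with probability at least $1/3$.*

*(ii) Every statistic of order at most $c\ell_N$ has root mean squared error at least $\Delta_N$ under some law in $\mathcal P^\circ(s,B)$.*

*(iii) If $a>(\ln2)/2$ and $b>1/2$, then $\Delta_N$ can be replaced in (i) and (ii) by a positive absolute constant.*

*The same conclusions hold with $\ell_N=\ln N$ for suitable $p\le N^{C\ln\ln N}$.*

In both regimes, $N^{c\ell_N}$ exceeds every fixed polynomial in $N$ and $p$. If $b\ge h$, then $\kappa<1/2$ exactly when $a>(\ln2)/4$, which gives the threshold for failure of $\sqrt N$-consistency.

### 4.3 Upper bounds

**Theorem 2.** *The following hold for either target. The bounds in (i) and (ii) are uniform over $\mathcal P(s,B)$.*

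*(i) If $B\sqrt{\ln p/N}\to0$, the convex version has error $O_p(B\sqrt{\ln p/N})$.*

*(ii) If $u_N\to0$, the exhaustive version has error $O_p(N^{-1/2}+u_N)$.*

*(iii) On $\mathcal P^\circ(s,B)$, there is an SQ procedure with $O(Np^2)$ queries and error $O(B/\sqrt N)$. With no limit on the number of queries, error $O(N^{-1/2})$ is attainable.*

In both regimes of Theorem 1, $u_N=o(N^{-1/2})$. The data therefore contain enough information for $\sqrt N$-consistent estimation. Part (iii) shows that the SQ oracle also supplies enough information, so the obstacle is the number of queries.

For $a>(\ln2)/2$ and $b<1/2$, we have $\kappa=1/2-b$. Theorems 1(i) and 2(iii) then determine the optimal exponent within the SQ model, and the convex version attains the same exponent from samples. Neither of these two efficient procedures uses sparsity. In this range, once compatibility is removed, knowing that the PS is sparse does not improve the SQ exponent.

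## 5 Comparison with previous methods

### 5.1 Inference with misspecified models

Wang and Shah (2024) allow an arbitrary outcome regression but assume Lasso-type rates for the PS coefficients. Liu, Wang and Wang (2023) develop a doubly robust extension. The program (4) is their idea, and Theorem 2(i) combines it with the usual slow rate for $L_1$-constrained prediction (Greenshtein and Ritov, 2004). The first procedure in Theorem 2(iii) uses gradient descent with inexact gradients, as in Feldman, Guzmán and Vempala (2017). We include these upper bounds to measure the sharpness of Theorem 1.

Athey, Imbens and Wager (2018) need no PS model when a sparse linear OR model is correct. Theorem 1 shows that, for SQ procedures, a sparse OR *target* cannot play that role, even when it satisfies its own compatibility condition. If the OR model were correct in $\mathcal P^\circ(s,B)$, the labeled sample mean would be $\sqrt N$-consistent.

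### 5.2 Computational lower bounds

Zhang, Wainwright and Jordan (2014) show, under a worst-case complexity assumption, that dependence on a restricted eigenvalue is necessary for polynomial-time estimators with sparse output. An estimator of a mean need not produce such output.

The closest results are those of Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). They allow arbitrary predictors and give evidence that about $k^2$ samples are needed at sparsity $k$. We take from them the device of shrinking the variance along a hidden sparse direction. Their reference covariance is the identity. Our new ingredient is the covariance $\Sigma_0$ with the directions $\omega_V$, which raises the exponent from $2$ to $2/\ln2$. The price is that our lower bound on the number of queries is only quasi-polynomial.

Several other ideas have earlier sources. Kelner et al. (2023) study how well a small dictionary can correlate with all sparse combinations of ill-conditioned features. Goel et al. (2020) use alternating sums of $2^r$ ridge functions in lower bounds for neural networks. In their construction one ridge direction identifies the target, whereas here we must allow enumeration of the entire basis. Berkowitz and Devlin (2018) give exponential bounds for permanents of contractions; our argument needs the base $1/e$ in Lemma S2. The hidden-direction calculation follows Diakonikolas, Kane and Stewart (2017).

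## 6 Extension to sparse linear regression

Consider the model

$$
X\sim\mathrm N(0,\Sigma),\qquad Y=\alpha^\top X+\mathrm N(0,1),\qquad \|\alpha\|_0\le k,\quad \alpha^\top\Sigma\alpha=1,
$$

with independent noise and $X\in\mathbb R^p$. Say that an SQ procedure *learns* this model if, for every such law and all valid answers, it returns with probability at least $1/2$ a function $\hat\phi$ satisfying $\mathbb E\{\hat\phi(X)-\alpha^\top X\}^2\le1/16$. The function need not be linear or sparse.

**Theorem 3.** *For each $\varepsilon\in(0,1)$, there are $c,C$ such that, for all large $k$ and some $p\le k^C$, the following hold.*

*(i) Learning with $\mathrm{VSTAT}(k^{2/\ln2-\varepsilon})$ requires at least $k^{c\ln\ln k}$ queries.*

*(ii) There is a single known covariance matrix for which learning with $\mathrm{VSTAT}(k^{1/\ln2-\varepsilon})$ requires at least $k^{c\ln\ln k}$ queries.*

The exponents are approximately $2.885$ and $1.443$. Best subset selection needs only $O(k\ln p)$ observations.

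## 7 Summary

Under Assumptions 1–3, TWT's PS compatibility condition is unnecessary for the $\sqrt N$ rate if computation is unrestricted. For SQ procedures with polynomially many queries, removing it can destroy consistency at sparsity $N^{0.35}$, well inside the range that TWT allow. Above sparsity $N^{(\ln2)/2}$, the optimal SQ exponent is determined by the $L_1$-norm of the PS coefficients.

We have no matching upper bound for $a<(\ln2)/2$, and we do not claim that either sparsity threshold is optimal. A reduction from a standard hardness assumption, which would cover all polynomial-time algorithms, also remains open.

---

# Supplementary Material

Section I turns correlation bounds into lower bounds. Section II contains the two lemmas behind the construction. Sections III–VI prove the propositions and theorems.

## I Technical tools

The following lemma is a version of the arguments of Feldman et al. (2017) and Brennan et al. (2021). It applies to any reference law $Q$ and random alternative $P_V$ with likelihood ratio $\Lambda_V$.

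**Lemma S1.** *Let $\ell_N\to\infty$. Suppose that $\chi(V,V)\le N^{C_1}$ for every $V$, and that for independent $V,V'$,*

$$
\mathbb P\{|\chi(V,V')|>N^{-1-c_1}\}\le N^{-c_1\ell_N},
$$

*where $c_1,C_1>0$ are fixed. Then there is $c>0$ with the following properties.*

*(i) Run a procedure for at most $N^{c\ell_N}$ queries, answering each query $\varphi$ by $\mathbb E_Q\varphi$. With probability $1-o(1)$ over $V$ and the procedure's randomness, all these answers are valid for $P_V$.*

*(ii) Uniformly over statistics $T$ of order at most $c\ell_N$,*

$$
|\mathbb E_V\mathbb E_{P_V}T-\mathbb E_QT|\le o(1)\{\operatorname{Var}_Q(T)\}^{1/2}.
$$

**Proof.** Since $\chi(V,V')=\mathbb E_Q\{(\Lambda_V-1)(\Lambda_{V'}-1)\}$, the Cauchy–Schwarz inequality gives $|\chi|\le N^{C_1}$ for all pairs.

(i) Fix a query with $\operatorname{Var}_Q(\varphi)>0$; for any other query the answer is exact. Let $m_V=\mathbb E_{P_V}\varphi$ and $d_V=m_V-\mathbb E_Q\varphi$. If the answer is invalid, then both $m_V(1-m_V)$ and $|d_V|$ are smaller than $Nd_V^2$. Hence

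$$
\operatorname{Var}_Q(\varphi)\le m_V(1-m_V)+|d_V|\le2Nd_V^2 .
$$

Let $\mathcal A$ be the set of such $V$ with $d_V>0$, and let $x=\mathbb P(\mathcal A)$. Average $d_V=\operatorname{Cov}_Q(\varphi,\Lambda_V)$ over $\mathcal A$ and apply Cauchy–Schwarz. This gives

$$
\frac{x^2}{2N}\le\mathbb E\{1_{\mathcal A}(V)1_{\mathcal A}(V')\chi(V,V')\}\le x^2N^{-1-c_1}+N^{C_1-c_1\ell_N}.
$$

Thus $x\le N^{-c_1\ell_N/3}$ for large $N$. The same bound holds for $d_V<0$. Given the procedure's randomness, its queries do not depend on $V$. A union bound proves (i) for $c<c_1/3$.

(ii) The likelihood ratio of the sample is $\sum_A\prod_{i\in A}\{\Lambda_V(O_i)-1\}$. Terms with different $A$ are orthogonal under $Q$, and terms with $|A|>D$ are orthogonal to every statistic of order $D$. After averaging over $V$, the sum of the terms with $1\le|A|\le D$ has squared norm

$$
\sum_{j=1}^D\binom Nj\mathbb E\{\chi(V,V')^j\}\le e^{N^{-c_1}}-1+DN^{(C_1+1)D-c_1\ell_N}.
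$$

This tends to zero for $D\le c\ell_N$ and small $c$. Cauchy–Schwarz completes the proof. ∎

## II Technical lemmas

Write $\operatorname{per}M=\sum_\varpi\prod_iM_{i,\varpi(i)}$, where the sum is over permutations.

**Lemma S2.** *Let $M$ be a real $r\times r$ matrix.*

*(i) If $M$ is symmetric with all eigenvalues at least $\lambda\ge0$, then $\operatorname{per}M\ge\lambda^r$.*

*(ii) If $\|M\|_{\mathrm{op}}\le1$ and $\|M\|_F^2\le\tau r$, with $0<\tau<1$, then*

$$
|\operatorname{per}M|\le\left\{e(1-\sqrt\tau)\,\tau^{\sqrt\tau/2}\right\}^{-r}.
$$

**Proof.** (i) Let $e_1,\ldots,e_r$ be the standard basis. The vector $y=(r!)^{-1/2}\sum_\varpi e_{\varpi(1)}\otimes\cdots\otimes e_{\varpi(r)}$ has unit norm, and $\operatorname{per}M=y^\top M^{\otimes r}y\ge\lambda^r$.

(ii) Take a singular value decomposition $M=O_1\operatorname{diag}(\lambda_i)O_2^\top$. Let $z_1,\ldots,z_r$ be independent standard complex Gaussians, so that each $|z_i|^2$ is exponential with mean 1. Put

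$$
y=O_1\operatorname{diag}(\sqrt{\lambda_i})z,\qquad y'=O_2\operatorname{diag}(\sqrt{\lambda_i})z,\qquad W=\sum_i\lambda_i|z_i|^2 .
$$

Then $\mathbb E(y_i\overline{y'_j})=M_{ij}$, and Wick's formula gives $\operatorname{per}M=\mathbb E\prod_iy_i\overline{y'_i}$. Both $y$ and $y'$ have squared norm $W$. The arithmetic–geometric mean inequality therefore gives $|\operatorname{per}M|\le\mathbb E(W/r)^r$.

For $0<x<1$, we have $xW/r\le e^{xW/r-1}$. Also $1-x\lambda\ge(1-x)^\lambda$ for $0\le\lambda\le1$. Hence

$$
|\operatorname{per}M|\le(ex)^{-r}\,\mathbb Ee^{xW}=(ex)^{-r}\prod_i(1-x\lambda_i)^{-1}\le(ex)^{-r}(1-x)^{-\sum_i\lambda_i}.
$$

Finally, $\sum_i\lambda_i\le\sqrt r\|M\|_F\le\sqrt\tau\,r$. Take $x=1-\sqrt\tau$. ∎

**Lemma S3.** *Given $\tau$, let $w$ be a sufficiently large constant. For large $r$ and independent $V,V'$, the probability that $\|V^\top V'\|_F^2>\tau r$ is at most $e^{-\tau r\ln r/4}$ in Design A and at most $e^{-r^2}$ in Design B.*

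**Proof.** *Design A.* Take $w\ge2/\tau$. The $(i,j)$ entry of $V^\top V'$ is the size of the intersection of block $i$ of $V$ with block $j$ of $V'$, divided by $w$.

Call a block of $V$ bad if two of its elements lie in the same block of $V'$. The corresponding row has squared norm at most 1 if the block is bad, and exactly $1/w$ otherwise. The event in the lemma thus requires at least $j_0=\lceil\tau r/2\rceil$ bad blocks.

Given $V$, there are at most $2^rw^{2j_0}$ ways to select $j_0$ blocks and one pair of elements in each. Reveal the $V'$-blocks of these elements one at a time. The second element of each pair joins the first with conditional probability at most $w/(d-2r)\le2/r$. The total probability is at most $2^r(2w^2/r)^{j_0}$, which proves the claim.

*Design B.* The singular values of a uniform $d\times r$ sign matrix lie within $C(\sqrt r+x)$ of $\sqrt d$ with probability at least $1-2e^{-x^2}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.6.1). For large $w$, the conditioning event in Design B therefore has probability at least $1/2$.

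Fix $V$. For a uniform sign vector $\xi'\in\{-1,1\}^d$ and an independent standard normal vector $z\in\mathbb R^r$,

$$
\mathbb E e^{\|V^\top\xi'\|_2^2/4}=\mathbb E e^{z^\top V^\top\xi'/\sqrt2}\le\mathbb Ee^{\|Vz\|_2^2/4}\le2^{r/2}.
$$

Apply Markov's inequality to the $r$ independent columns of the unconditioned sign matrix. The probability in the lemma is then at most $2\cdot2^{r^2/2}e^{-\tau wr^2/4}$. This is at most $e^{-r^2}$ when $w\ge8/\tau$ and $r\ge2$. ∎

## III Proofs of Propositions 1 and 2

### III.1 Proof of Proposition 1

Since $V$ has full column rank, the $2^r$ points $V\xi/\sqrt r$ are distinct. Thus $\|\omega_V\|_1=1$ and $\|\omega_V\|_2^2=2^{-r}$.

Let $M=V^\top V'$. For independent uniform sign vectors $\xi,\xi'\in\{-1,1\}^r$,

$$
\mathbb E\Big\{\prod_i\xi_i\xi_i'\,(\xi^\top M\xi')^r\Big\}=r!\operatorname{per}M.
$$

Indeed, a term in the expansion survives only if each row index and each column index occurs an odd number of times. As there are $r$ factors, each index occurs exactly once. Every permutation then arises in $r!$ orders. Consequently,

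$$
\omega_V^\top\Sigma_0\omega_{V'}=\frac{r!}{r^r}\operatorname{per}M+(2/e)^{2r}\omega_V^\top\omega_{V'}. \tag{S1}
$$

Lemma S2(i) and $r!\ge(r/e)^r$ give

$$
v_V\ge\frac{r!}{r^r}(1-\tau)^{2r}\ge e^{-r}(1-\tau)^{2r}. \tag{S2}
$$

This proves (i) for small $\tau$.

Now suppose that $\|M\|_F^2\le\tau r$. Let $\Pi,\Pi'$ be the projections onto the column spaces of $V,V'$, and let $j$ be the dimension of their intersection. Then

$$
\|M\|_F^2=\operatorname{tr}(VV^\top V'V'^\top)\ge(1-\tau)^4\operatorname{tr}(\Pi\Pi')\ge(1-\tau)^4j,
$$

so $j\le2\tau r$. A $j$-dimensional subspace of $\mathbb R^r$ contains at most $2^j$ sign vectors, because some $j$ coordinates determine its elements. The supports of $\omega_V$ and $\omega_{V'}$ therefore share at most $2^{2\tau r}$ points, and $|\omega_V^\top\omega_{V'}|\le4^{-r}2^{2\tau r}$.

By (S1), (S2) and Lemma S2(ii),

$$
|\rho(V,V')|\le e^{-r}(1-\tau)^{-2r}\left[\{(1-\sqrt\tau)\tau^{\sqrt\tau/2}\}^{-r}+2^{2\tau r}\right].
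$$

For small $\tau$ and large $r$, this is at most $e^{-(1-\delta)r}$. Lemma S3 proves (ii). ∎

### III.2 Proof of Proposition 2

Call a quantity negligible if it is $O(e^{-c\ln^2N})$ uniformly in $V,V'$. Since $\ln p=O(\ln N\ln\ln N)$, multiplication by fixed powers of $N$ and $p$ preserves negligibility. Each Gaussian conditioning event in Section 3.2 fails with probability at most $2pe^{-L^2/4}$, which is negligible. The conditioning preserves symmetry and changes second-moment matrices negligibly in operator norm.

*Bounds and the PS model.* On $[-1,1]$, we have $t/3\le g'\le t/2$. Hence $t/9\le\mu\le t/6$. As a function of $u^2$, the product $ug(u)$ has derivative between $t/3$ and $t/2$. Since $\operatorname{Var}(U^2)=4/45$, and the denominator of $\zeta$ lies in $[11/36,13/36]$, we obtain $0.08t\le\zeta\le0.15t$. In particular $|\phi_0|<1$, so $P_V$ is well defined.

The bound $\|q_V\|_\infty\le\sqrt2$ shows that $\|X\|_\infty\le1$. The variable $J$ is almost surely determined by $X$. Moreover, $\omega_V^\top\Xi_V=0$ and $\omega_V^\top q_V=\sqrt{v_V}$. Therefore

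$$
tJU=\gamma^{*\top}X,\qquad \gamma^*=\Big(0,\ \frac{2Lt}{\sigma\sqrt{v_V}}\,\omega_V\Big).
$$

This vector has $2^r\le s$ nonzero entries, and $\|\gamma^*\|_1\le2Lt^2e^{(1+\delta/2)r}\le B$ for large $N$. Assumptions 1–3 follow. Under $Q$ they hold with $\gamma^*=0$.

*The targets and condition (1).* Given $J=1$, the indicator $R$ is uniform. The density of $U$ relative to its uniform law is $1+g$ when $R=1$ and $1-g$ when $R=0$. Because $g$ is odd,

$$
\mathbb E\{(1+g)\phi_0\}=0,\qquad \mathbb E\{(1-g)\phi_0\}=2\zeta\mu .
$$

Thus $\beta^{0*}=2\eta\zeta\mu$ and $\beta^*=\eta\zeta\mu\ge\eta t^2/120$, proving (ii). By the definition of $\zeta$,

$$
\mathbb E\{(1-g)U(\phi_0-\beta^{0*})\}=\operatorname{Cov}\{U^2,Ug(U)\}-\zeta(1/3+\mu^2)+2\eta\zeta\mu^2=0.
$$

The vector $\Xi_V$ has mean zero and is independent of $(J,U,R,Y)$, so (1) follows. Under $Q$, condition (1) is immediate.

*Condition (2).* Put $y=\sigma x_{1:p}^\top q_V/(2L)$. Under $P_V$,

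$$
2x^\top\Sigma_\gamma x=x_0^2-2\eta\mu x_0y+\frac{\eta y^2}{3}+\frac{\eta}{4L^2}\mathbb E(x_{1:p}^\top\Xi_V)^2 .
$$

Since $\mu\le1/6$, the first three terms sum to at least $5x_0^2/6+\eta y^2/6$. Up to a negligible multiple of $\|x_{1:p}\|_2^2$, it follows that

$$
x^\top\Sigma_\gamma x\ge\frac5{12}x_0^2+\frac{\eta}{48L^2}\,x_{1:p}^\top\Sigma_1x_{1:p},\qquad \Sigma_1=\Sigma_0-(1-\sigma^2)q_Vq_V^\top .
$$

The same inequality holds under $Q$, since $\Sigma_0\succeq\Sigma_1$. The Sherman–Morrison formula gives

$$
\Sigma_1^{-1}=\Sigma_0^{-1}+(\sigma^{-2}-1)\,\omega_V\omega_V^\top/v_V.
$$

Its operator norm is at most $(e/2)^{2r}+2^{-r}e^{(2+\delta)r}\le2^{1-r}e^{(2+\delta)r}$.

It remains to check that $\eta2^re^{-(2+\delta)r}\ge N^{-1+c}$. If $\eta<1$, the left side equals $2^re^{-5\delta r}/N$, and $5\delta<\ln2$. If $\eta=1$, use $(2+\delta-\ln2)h'<0.98$, which follows from $h'<1/(2\ln2)$ and $\delta<1/20$. This proves (2), and hence (i).

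*Correlations.* The vector $A=(J,R,RY)$ has the same law under $Q$ and every $P_V$. On $J=0$, the likelihood ratio is 1. On $J=1$, the conditional density of $U$ given $A$, relative to its uniform law, is either $1-g$ or $(1+g)(1\pm\phi_0)$. These functions are bounded, and each differs by $O(t)$ from an even function. Consequently,

$$
|\mathbb E(U\mid A)|\le Ct\quad\text{on }J=1. \tag{S3}
$$

First omit the Gaussian conditioning. Under $\mathrm N(0,\Sigma_0)$, the variable $T_V=\omega_V^\top\Xi/\sqrt{v_V}$ is standard normal. It is independent of $\Xi-T_Vq_V$, which has covariance $\Sigma_0-q_Vq_V^\top$. On $J=1$, the likelihood ratio is therefore the conditional density of $\sigma U$ given $A$, divided by the standard normal density, both evaluated at $T_V$. It is at most $C/\sigma\le Ce^{r/2}$.

The pair $(T_V,T_{V'})$ has correlation $\rho=\rho(V,V')$. For $|x|,|x'|\le1$ and $|\rho|\le1/2$, its joint density divided by the product of its marginal densities is

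$$
(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}\Big\}=1+\rho xx'+O(\rho^2).
$$

Integrate this against two independent copies of the conditional law of $\sigma U$, and then average over $A$. By (S3),

$$
|\chi(V,V')|\le C\eta(|\rho|\sigma^2t^2+\rho^2). \tag{S4}
$$

Now restore the conditioning. The support of $P_V$ remains inside that of $Q$, because $L+\sqrt2\le2L$. The conditioning removes sets of negligible Gaussian probability and changes the normalizing constants negligibly. As the likelihood ratios are at most $Ce^{r/2}$, it changes $\chi$ negligibly.

We conclude that $\chi(V,V)\le Ce^r\le N$. If $|\rho|\le e^{-(1-\delta)r}$, then (3) bounds the right side of (S4) by $C\eta e^{-2(1-\delta)r}\le Ce^{-2\delta r}/N$. This proves (iii). ∎

## IV Proof of Theorem 1

Use Design A for $\ell_N=\ln\ln N$ and Design B for $\ell_N=\ln N$. The bounds on $p$ follow from Section 3.1. Propositions 1(ii) and 2(iii) verify the hypotheses of Lemma S1. By Proposition 2, all the laws lie in $\mathcal P^\circ(s,B)$. The chosen target is zero under $Q$ and has a common value $\beta_1\ge\eta t^2/120$ under the laws $P_V$.

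For (i), let the oracle answer $\mathbb E_Q\varphi$ whenever that answer is valid, and answer exactly otherwise. By Lemma S1(i), the outputs under $Q$ and a random $P_V$ can be coupled to agree with probability $1-o(1)$. No output is at distance less than $\beta_1/2$ from both $0$ and $\beta_1$. Under at least one of the laws, the error is therefore at least $\beta_1/2$ with probability at least $1/2-o(1)$.

For (ii), suppose that the root mean squared error is at most $x$ under all the laws. Then every bias, and the standard deviation under $Q$, is at most $x$. Lemma S1(ii) gives $\beta_1\le\{2+o(1)\}x$, so $x\ge\beta_1/3$ for large $N$.

It remains to choose the parameters. Take $h'=h$ and $\delta<\varepsilon/3$. By (3),

$$
\eta t^2\ge cN^{2h(1-2\delta)-1}N^{\min(b,h)-(1+\delta)h}=cN^{-\kappa-5h\delta}.
$$

Since $5h\delta<\varepsilon$, parts (i) and (ii) follow.

For (iii), take $1/2<h'<\min(a/\ln2,b)$. Choose $\delta$ so small that $2h'(1-2\delta)>1$ and $(1+\delta)h'<b$. Then $\eta=t=1$ for large $N$, and $\beta_1\ge1/120$. ∎

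## V Proof of Theorem 2

### V.1 A common decomposition

Put $\Omega=\pi^*/\hat\pi-1$ and $\bar\phi=(1+\Omega)\phi^*$. The values $\bar\phi(X_i)$ are feasible in (4). Let $\lambda$ be the objective at these values. Optimality and the triangle inequality give

$$
\max_{H\in\mathcal H}\|\tilde{\mathbb E}_3\{(\bar\phi-\hat\phi)HZ\}\|_\infty\le2\lambda. \tag{S5}
$$

Given the first part of the sample, the two averages defining $\lambda$ have the same expectation and bounded summands. Bernstein's inequality and a union bound yield

$$
\lambda=O_p\Big\{\max_{H\in\mathcal H}\|H\|_{L_2}\sqrt{\frac{\ln(2|\mathcal H|)}{N}}+\frac{\ln(2|\mathcal H|)}N\Big\}. \tag{S6}
$$

Now condition on the first two parts and on the covariates in the third. The summands of $\hat m$ are independent and bounded, with conditional means $\{\phi^*+\Omega(\phi^*-\hat\phi)\}Z$. Since $\phi^*=\bar\phi-\Omega\phi^*$,

$$
\hat m-\mathbb E(YZ)=\tilde{\mathbb E}_3\{\Omega(\bar\phi-\hat\phi)Z\}-\tilde{\mathbb E}_3(\Omega^2\phi^*Z)+O_p(N^{-1/2}). \tag{S7}
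$$

The left side of each AIPW equation is the gradient of a convex function of $\beta$. By Assumptions 2 and 3, with probability tending to one this function is strongly convex on the unit ball around the target, with a fixed constant. At the target, the equation has residual of norm at most $\|\hat m-\mathbb E(YZ)\|_2+O_p(N^{-1/2})$. If this tends to zero, a solution exists with probability tending to one, and its error has the same order. It therefore suffices to bound (S7).

### V.2 Proof of part (i)

Let $D=(\gamma^*-\hat\gamma)^\top F$ and $\Psi(x)=\min(x^2,|x|)$. The logistic loss is Lipschitz in the linear predictor. Symmetrization and contraction over the $L_1$-ball show that the excess population loss of $\hat\gamma$ is $O_p(B\sqrt{\ln p/N})$. The loss is convex, with curvature bounded below on $[-C_0-1,C_0+1]$, so its excess is at least $c\,\mathbb E\Psi(D)$. Here the expectation is over a new observation. Hence

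$$
\tilde{\mathbb E}_3\Psi(D)=O_p(B\sqrt{\ln p/N}).
$$

When $|D|\le1$, clipping is inactive and Taylor's theorem applies. When $|D|>1$, we use the boundedness of $\Omega$. Together these give

$$
\Omega^2+|\Omega-(1-\hat\pi)D|\le C\Psi(D).
$$

The function $(1-\hat\pi)D$ is a linear combination of members of $\mathcal H$, with coefficients of $L_1$-norm at most $2B$. By (S5), the two averages in (S7) have total size at most $CB\lambda+C\tilde{\mathbb E}_3\Psi(D)$. The bound (S6) completes the proof. ∎

### V.3 Proof of part (ii)

Put $u'_N=s\ln(pN)/N$, so that $\ln|\Gamma|=O(Nu'_N)$. Rounding $\gamma^*$ toward zero gives $\gamma^\circ\in\Gamma$ with $|\pi_{\gamma^\circ}-\pi^*|\le C/N$.

The excess squared loss of $\pi_\gamma$ is bounded. Its mean is $\|\pi_\gamma-\pi^*\|_{L_2}^2$, and its variance is at most a constant times that mean. Bernstein's inequality over $\Gamma$ therefore gives $\|\Omega\|_{L_2}^2=O_p(u'_N)$.

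Apply the same inequality over $\Gamma^2$ to the functions $(\pi_\gamma/\pi_{\gamma'}-1)^2$. Simultaneously for all pairs, the sample mean and the population mean are each at most twice the other plus $O_p(u'_N)$. Since $u_N/u_N'\to\infty$, with probability tending to one $\mathcal H$ contains $\pi_{\gamma^\circ}/\hat\pi-1$ and all its members satisfy $\|H\|_{L_2}^2\le3u_N$.

By (S6), $\lambda=O_p(u_N)$. Because $\Omega$ differs from a member of $\mathcal H$ by at most $C/N$, (S5) and (S7) prove the claim. ∎

### V.4 Proof of part (iii)

With $p+1$ queries we obtain the gradient of the population logistic loss to sup-norm error $C/\sqrt N$. These approximate gradients have Euclidean norm at most $C\sqrt p$.

Run $Np$ steps of projected gradient descent on $\{\|\gamma\|_1\le B\}$, with step size $B/(p\sqrt N)$. The usual telescoping bound makes the average regret at most $CB/\sqrt N$. The gradient errors add at most $2B\cdot C/\sqrt N$. By convexity, the average iterate $\hat\gamma$ satisfies $\mathbb E\Psi(D)\le CB/\sqrt N$.

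Let $\hat w=1/\hat\pi-1$ and $w^*=1/\pi^*-1$. As in Section V.2, $|\hat w/w^*-1-D|\le C\Psi(D)$. By (1),

$$
\mathbb E\{R\hat w(Y-\beta^{0*})\}=\mathbb E\{(1-R)(\hat w/w^*-1-D)(Y-\beta^{0*})\}=O(B/\sqrt N).
$$

The weight $\hat w$ is bounded, and $\mathbb E(R\hat w)\ge c$. The ratio of the queried values of $\mathbb E(R\hat wY)$ and $\mathbb E(R\hat w)$ thus estimates $\beta^{0*}$ with error $O(B/\sqrt N)$. The identity $\beta^*=\mathbb E(RY)+\mathbb P(R=0)\beta^{0*}$ converts an estimate of either target into an estimate of the other, with two more queries.

With unlimited queries, choose $\hat\gamma\in\Gamma$ to minimize the queried value of

$$
\max_{\gamma'\in\Gamma}\left|\mathbb E\{(R-\pi_\gamma)\operatorname{sign}(\pi_{\gamma'}-\pi_\gamma)\}\right|.
$$

This criterion is $O(1/N)$ at $\gamma^\circ$, so its true value at $\hat\gamma$ is $O(N^{-1/2})$. Taking $\gamma'=\gamma^\circ$ gives $\mathbb E|\hat\pi-\pi^*|=O(N^{-1/2})$. One query for $\mathbb E(RY/\hat\pi)$ then estimates $\beta^*$ with error $O(N^{-1/2})$. ∎

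## VI Proof of Theorem 3

Use Design A with $r=\lfloor\log_2k\rfloor$. Let $N$ denote the oracle parameter in the theorem. Take $\sigma=e^{-r/2}$ for part (i) and $\sigma=1$ for part (ii).

Redefine $P_V$ by

$$
X=\sigma Uq_V+\Xi_V,\qquad Y=U+\mathrm N(0,1),
$$

where $U\sim\mathrm N(0,1)$, $\Xi_V\sim\mathrm N(0,\Sigma_0-q_Vq_V^\top)$ and the noise are independent. This is the model of Section 6 with $\alpha=\omega_V/(\sigma\sqrt{v_V})$. When $\sigma=1$, the covariance of $X$ is $\Sigma_0$ for every $V$. Under $Q$, let $X\sim\mathrm N(0,\Sigma_0)$ and $Y\sim\mathrm N(0,2)$ be independent.

Whiten the observations with respect to $Q$. The covariance $S_V$ under $P_V$ then differs from the identity only on the plane corresponding to $(T_V,Y/\sqrt2)$. On that plane it equals

$$
\begin{pmatrix}\sigma^2&\sigma/\sqrt2\\ \sigma/\sqrt2&1\end{pmatrix},
$$

whose eigenvalues lie in $(0,2)$. Gaussian integration gives $1+\chi(V,V')=\det\{I-(S_V-I)(S_{V'}-I)\}^{-1/2}$. The matrix of inner products between the orthonormal bases of the two planes is $\operatorname{diag}(\rho,1)$. Evaluating the resulting $2\times2$ determinant yields

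$$
1+\chi(V,V')=\{(1-\rho\sigma^2/2)^2-\rho^2(1-\sigma^2)^2\}^{-1/2}.
$$

Thus $\chi(V,V)\le2/\sigma$, and $|\chi(V,V')|\le C\{|\rho|\sigma^2+\rho^2\}$ for small $\rho$.

Outside the exceptional event of Proposition 1, this bound is $Ce^{-2(1-\delta)r}$ in part (i) and $Ce^{-(1-\delta)r}$ in part (ii). Since $e^r$ has the same order as $k^{1/\ln2}$, Lemma S1 applies when $\delta$ is small relative to $\varepsilon$.

Append to a learning procedure the query $1\{\operatorname{sign}\hat\phi(X)=\operatorname{sign}Y\}$, with $\operatorname{sign}0=1$. Its mean under $Q$ is $1/2$.

Under $P_V$, put $G(u)=\mathbb E(\operatorname{sign}Y\mid U=u)$. Then $G(U)$ is uniform on $[-1,1]$, and $|G(u)|\le0.8|u|$. Whenever $\hat\phi(X)$ and $U$ have different signs, $|U|\le|\hat\phi(X)-U|$. A successful output therefore satisfies

$$
\mathbb E\{\operatorname{sign}\hat\phi(X)\operatorname{sign}Y\}\ge\tfrac12-1.6\,\|\hat\phi(X)-U\|_{L_2}\ge0.1 .
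$$

So the answer $1/2$ to the appended query is invalid whenever the procedure succeeds.

Suppose that the procedure makes at most $k^{c\ln\ln k}$ queries, with $c$ small, and use the oracle of Section IV. By Lemma S1(i), all the answers computed under $Q$, including the last one, are valid with probability $1-o(1)$. The success probability averaged over $V$ is then $o(1)$, which is a contradiction. ∎
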